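# On the sets that admit lower-level constraint qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented Lagrangian method with lower-level constraints accepts any feasible approximate KKT point of its subproblems. Its recent theory rests on two assumptions about these constraints: Guignard's condition and a cone continuity property along feasible sequences (Lower-CCP). We determine for which sets the assumptions can be met by *some* finite family of $C^1$ constraints. For a closed set that is semialgebraic, or definable in an o-minimal structure, we prove three equivalences. Guignard's condition can be achieved at all points if and only if all regular normal cones are polyhedral. The limits of feasible approximate KKT points can be made to coincide with the stationary points, for every objective, if and only if the set is Clarke regular and its *rim* is closed. Here the rim consists of the points whose tangent cone is not a subspace. Guignard's condition and Lower-CCP can be achieved together if and only if the set is Clarke regular, has polyhedral tangent cones, and is a $C^1$ manifold around each point off the rim. The first and third results extend to arbitrary closed sets, with a stratification condition in place of polyhedrality. Two planar examples show that neither keeping nor penalizing constraints is always safer, however the constraints are written.

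**Key words:** Nonlinear optimization, constraint qualifications, sequential optimality conditions, augmented Lagrangian methods, semialgebraic sets.

**AMS subject classifications:** 90C30, 90C46, 49J53, 14P10.

## 1 Introduction

A constraint qualification (CQ) is a property of the functions that describe a feasible set. Much effort has gone into finding the weakest CQ for each purpose. Guignard's condition is the weakest one that provides Lagrange multipliers at minimizers [11]. The cone continuity property (CCP) is the weakest one that turns limits of approximate KKT points into KKT points [6]. For constraints with locally Lipschitz derivatives, the error bound condition is the weakest one that bounds the multipliers of the safeguarded augmented Lagrangian method [5]; see also [12]. These results take the constraint functions as given. When a condition fails, they do not tell whether the fault lies with the functions or with the set.

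This question is pressing for methods that keep some constraints in the subproblems [1]. Andreani, Haeser, da Rosa and Santos [3] recently observed that such methods need cone continuity only along sequences in the lower-level set. They call this property Lower-CCP, and they combine it with Guignard's condition at all nearby lower-level points. Their examples in favor of lower-level constraints use degenerate descriptions of simple sets, such as $x_1^2=0$, and rewriting the constraints removes the difficulty. One would like to know which sets the theory can reach, and whether its advantage survives every rewriting.

We answer both questions. Let $\Omega\subseteq\mathbb R^n$ be closed and semialgebraic, or more generally definable, and consider all its descriptions by finitely many $C^1$ constraints in the original variables. Call the *rim* of $\Omega$ the set of points at which the tangent cone is not a linear subspace.

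1. Some description satisfies Guignard's condition everywhere if and only if every regular normal cone is polyhedral (Theorem 3.2).
2. Some description makes the limits of feasible approximate KKT points coincide with the stationary points, for every objective, if and only if $\Omega$ is Clarke regular and its rim is closed. One inequality and $n+1$ equalities then suffice, and they can be taken $C^\infty$ in the semialgebraic case (Theorem 4.3).
3. Some description satisfies Guignard's condition and Lower-CCP everywhere if and only if $\Omega$ is Clarke regular, its tangent cones are polyhedral, and it is a $C^1$ manifold around each point off the rim (Theorem 4.2).

The first and third statements also hold for arbitrary closed sets, once pointwise polyhedrality is replaced by the stratification condition of Theorem 3.1. All three are existence results. We do not give an efficient way to compute the new constraints.

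Rewriting constraints in order to gain a CQ has a long history. Facial reduction does it for convex programs [8]. Lu [15] and Andreani, da Rosa and Secchin [2] pass from constant rank conditions to the Mangasarian–Fromovitz condition, so they start from a description that is already qualified. Bolte, Hochart and Pauwels [7] obtain a CQ for definable constraints by perturbing the set. Lewis, Nicolae and Tian [14] derive geometric consequences of the existence of a qualified description. The closest antecedent of our second result is the work of Cornet and Czarnecki [9]. They represent an epi-Lipschitz set by one Lipschitz inequality that is smooth off the boundary and recovers the normal cone. Our sets may have cusps or empty interior, and it is there that the rim matters. The role of Clarke regularity in passing approximate stationarity to the limit is known [13]. To our knowledge, the obstruction at the rim and the three characterizations are new.

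The main difficulty is that the stopping test allows arbitrarily large multipliers on constraints that are only nearly active. Their gradients can almost cancel and leave a spurious direction. We exclude this by building constraints whose slacks all grow along a common tangent direction, at an arbitrarily large relative rate. This property survives multiplication by positive functions, so it can be propagated from one stratum of the set to the next.

Section 2 fixes the terminology and relates it to the algorithm. Section 3 treats Guignard's condition, and Section 4 contains the main construction. Section 5 compares lower-level constraints with full penalization, and Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $C^\circ$ for the polar of a cone $C$, and $a_+:=\max\{0,a\}$ componentwise. A cone is polyhedral when it is convex and finitely generated. The distance to the empty set is $+\infty$. Manifolds are embedded and have no boundary.

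## 2 Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty and closed. It is the lower-level set of the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad H(x)=0,\quad G(x)\le0,\quad x\in\Omega,\tag{NLP}$$

where $f,H,G$ are of class $C^1$. A *description* of $\Omega$ is a $C^1$ map $g\colon\mathbb R^n\to\mathbb R^p$ with $\Omega=\{x\mid g(x)\le0\}$. An equality is entered as two opposite inequalities, which changes none of the notions below. With

$$L_\rho(x;v,u):=f(x)+\frac\rho2\Big(\|H(x)+v/\rho\|^2+\|(G(x)+u/\rho)_+\|^2\Big),$$

the method studied in [3] reads as follows.

**Algorithm 1.**

*Step 0.* Fix $\rho_k\to+\infty$, $\varepsilon_k\to0^+$, and bounded safeguarding sets. Put $k:=1$.

*Step 1.* Take $\bar v^k,\bar u^k$ in the safeguarding sets. Find $x^k\in\Omega$ and $\mu^k\in\mathbb R^p_+$ with

$$\Big\|\nabla L_{\rho_k}(x^k;\bar v^k,\bar u^k)+\sum_j\mu_j^k\nabla g_j(x^k)\Big\|\le\varepsilon_k,\qquad\|\min\{-g(x^k),\mu^k\}\|\le\varepsilon_k.\tag{1}$$

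*Step 2.* Put $v^k:=\bar v^k+\rho_kH(x^k)$ and $u^k:=(\bar u^k+\rho_kG(x^k))_+$. Increase $k$ and return to Step 1.

Let $T(x)$ be the Bouligand tangent cone to $\Omega$ at $x$, and let $N(x):=T(x)^\circ$ be the regular normal cone. A point $x$ is *stationary* for $f$ on $\Omega$ when $-\nabla f(x)\in N(x)$. Every $w\in N(x)$ equals $-\nabla f(x)$ for some $C^1$ function $f$ whose unique global minimizer on $\Omega$ is $x$ [16, Theorem 6.11].

The set $\Omega$ is (Clarke) *regular* when $N$ has closed graph. In that case $T(x)=N(x)^\circ$, and $T$ is inner semicontinuous: $\operatorname{dist}(d,T(x))\to0$ whenever $d\in T(\bar x)$ and $x\to\bar x$ in $\Omega$ [16, Corollary 6.29].

**Definition 2.1.** The *rim* of $\Omega$ is $\operatorname{rim}\Omega:=\{x\in\Omega\mid T(x)\text{ is not a linear subspace}\}$.

For a convex set, the rim is the relative boundary.

The objects above depend only on $\Omega$. Given a description $g$ and $\bar x\in\Omega$, let $A(\bar x):=\{j\mid g_j(\bar x)=0\}$ and

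$$\mathcal K(x,\bar x):=\Big\{\sum_{j\in A(\bar x)}\mu_j\nabla g_j(x)\ \Big|\ \mu_j\ge0\Big\}.$$

Let $\mathcal K^\infty(\bar x)$ be the cone of all limits of sequences $w^k\in\mathcal K(x^k,\bar x)$ with $x^k\to\bar x$ and $x^k\in\Omega$. The cone $\mathcal K(\bar x,\bar x)$ is always contained in both $N(\bar x)$ and $\mathcal K^\infty(\bar x)$.

**Definition 2.2.** A description

- is a *Guignard description* if $\mathcal K(x,x)=N(x)$ for all $x\in\Omega$;
- satisfies *Lower-CCP* if $\mathcal K^\infty(x)=\mathcal K(x,x)$ for all $x\in\Omega$;
- is *exact* if $\mathcal K^\infty(x)=N(x)$ for all $x\in\Omega$.

The second item is [3, Definition 3.2] for the constraint set $\Omega$ with lower-level set $\Omega$, imposed at every point. Any two of the three properties imply the third.

We will often use the following closure property. For $x^k\to\bar x$ in $\Omega$,

$$w^k\in\mathcal K^\infty(x^k)+\mathcal K(x^k,\bar x),\quad w^k\to w\quad\Longrightarrow\quad w\in\mathcal K^\infty(\bar x).\tag{2}$$

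Indeed, $A(x^k)\subseteq A(\bar x)$ for large $k$. Hence $w^k$ is within $1/k$ of $\mathcal K(y^k,\bar x)$ for some $y^k\in\Omega$ with $\|y^k-x^k\|\le1/k$.

Exactness is precisely what the algorithm requires of a description.

**Proposition 2.1.** *A description is exact if and only if the following statements hold for all data $f,H,G$ and all parameters of Algorithm 1.*

*(a) Every local minimizer of a subproblem is a limit of points that pass the test (1) for that subproblem, with tolerances tending to zero.*

*(b) Every limit point $(\bar x,v,u)$ of a sequence $(x^k,v^k,u^k)$ generated by the algorithm satisfies*
$$-\nabla f(\bar x)-\sum_iv_i\nabla H_i(\bar x)-\sum_ju_j\nabla G_j(\bar x)\in N(\bar x).$$

*Proof.* Let $x^k\to\bar x$ in $\Omega$. If $\min\{-g(x^k),\mu^k\}\to0$, then $\mu^k_j\to0$ for $j\notin A(\bar x)$. Conversely, this minimum tends to zero whenever $\mu^k\ge0$ is supported in $A(\bar x)$. So, for a $C^1$ objective $F$, the point $\bar x$ is a limit of points passing the test with vanishing tolerances if and only if $-\nabla F(\bar x)\in\mathcal K^\infty(\bar x)$.

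It follows that the inclusions $N(x)\subseteq\mathcal K^\infty(x)$ give (a). The converse follows from [16, Theorem 6.11], with no upper-level constraints. The vector in (b) is a limit of $-\nabla L_{\rho_k}(x^k;\bar v^k,\bar u^k)$, so it lies in $\mathcal K^\infty(\bar x)$. Thus the inclusions $\mathcal K^\infty(x)\subseteq N(x)$ give (b). For the converse, given $w\in\mathcal K^\infty(\bar x)$, take $f=-\langle w,\cdot\rangle$ and no upper-level constraints. □

We end with two tools. The first is a cut-off.

**(C)** If $W$ is open and $w\colon W\to\mathbb R^m$ is $C^\nu$, $1\le\nu\le\infty$, there is a positive $\theta\in C^\infty(W)$ such that $\theta w$, extended by zero, is $C^\nu$ on $\mathbb R^n$.

To see this, take $\theta=\sum_k\eta_k\chi_k$, where the $\chi_k\ge0$ are bump functions with compact support in $W$ whose positivity sets cover $W$, and the $\eta_k>0$ decrease fast enough. In particular, each closed set $Z$ is the zero set of a nonnegative $C^\infty$ function, which we denote by $\delta_Z$. Its gradient vanishes on $Z$.

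The second is o-minimal geometry [10]. *Definable* refers to a fixed o-minimal expansion of the real field, and the reader may substitute *semialgebraic*. If $\Omega$ is definable, so are $T$, $N$ and $\operatorname{rim}\Omega$. We use these standard facts.

**(D1)** A definable family of nonempty sets has a definable selection. A definable family of finite sets has bounded cardinality.

**(D2)** A definable set is a finite disjoint union of definable $C^\nu$ manifolds, for each finite $\nu$, and also for $\nu=\infty$ in the semialgebraic case. A definable map on a nonempty closed set $Z$ is continuous off a closed definable subset of smaller dimension.

**(D3)** If a definable subset of a nonempty definable set $Z$ has empty interior in $Z$, then its closure has smaller dimension than $Z$.

## 3 Sets that admit Guignard's condition

We first identify the vector fields that can serve as gradients of active constraints.

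**Definition 3.1.** A *chain* of a closed set $Z\subseteq\Omega$ is a finite sequence of closed sets $Z=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m=\emptyset$. Its *strata* are the sets $R_l:=Z_l\setminus Z_{l+1}$. A *uniform normal field* on $R\subseteq\Omega$ is a continuous map $a\colon R\to\mathbb R^n$ such that, for each $\bar x\in R$ and $\varepsilon>0$,

$$\langle a(r),y-r\rangle\le\varepsilon\|y-r\|\quad\text{for all }r\in R\text{ and }y\in\Omega\text{ near }\bar x.\tag{3}$$

In the next two lemmas, $Z'\subseteq Z\subseteq\Omega$ are closed and $R:=Z\setminus Z'$ is nonempty. We put

$$\tau(x):=\min\{\operatorname{dist}(x,Z'),\ 1/(1+\|x\|)\}.$$

For $t>0$, the set $\{\tau\ge t\}$ is compact and misses $Z'$.

**Lemma 3.1.** *Let $\zeta\colon\Omega\to[0,\infty)$ be continuous with zero set $Z$. Let $\sigma\colon\Omega\setminus Z\to[0,\infty)$ tend to zero at every point of $R$. Then there are a continuous nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)\ge t$, and an open set $W\supseteq R$ such that $\sigma\le\omega(\zeta)$ on $(\Omega\cap W)\setminus Z$.*

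*Proof.* Let $\omega_0(t)$ be the supremum of $\min\{\sigma,\tau\}$ over $\{x\in\Omega\mid0<\zeta(x)\le t\}$, with $\sup\emptyset=0$. This function is nondecreasing and at most $1$.

Suppose that $\omega_0$ does not tend to zero at $0$. Then there is a sequence with $\zeta(x^k)\to0$ along which $\sigma$ and $\tau$ stay above a positive constant. A subsequence converges to a point of $R$, which contradicts the assumption on $\sigma$.

Put $\omega(t):=t+t^{-1}\int_t^{2t}\omega_0$ for $t>0$, and $\omega(0):=0$. Then $\omega\ge\omega_0$, and $\omega$ has the stated properties. Near each point of $R$ we have $\sigma\le\tau$, hence $\sigma\le\omega(\zeta)$. □

**Lemma 3.2.** *Let $a$ be a uniform normal field on $R$. There is $c\in C^1(\mathbb R^n)$ such that $c\le0$ on $\Omega$, $c=0$ on $Z$, and $\nabla c(r)$ is a positive multiple of $a(r)$ for each $r\in R$.*

*Proof.* Apply (3) to $r,r'\in R$ in both orders and use the continuity of $a$. This gives $\langle a(r),r'-r\rangle=o(\|r'-r\|)$, locally uniformly on $R$. This is the hypothesis of Whitney's extension theorem [18] for the values $0$ and the gradients $a$. Applying the theorem locally and using a partition of unity, we obtain $u\in C^1(\mathbb R^n\setminus Z')$ with $u=0$ and $\nabla u=a$ on $R$.

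Let $\Delta$ be a regularized distance to $Z$ [17, Chapter VI, Theorem 2]. It is smooth with bounded gradient off $Z$, and $\operatorname{dist}(\cdot,Z)\le\Delta\le C\operatorname{dist}(\cdot,Z)$ for some constant $C$. Let $y\in\Omega$ tend to a point of $R$, and let $r$ be a nearest point of $Z$ to $y$. Eventually $r\in R$, and

$$u(y)=\langle a(r),y-r\rangle+o(\|y-r\|).$$

By (3), $\sigma:=u_+/\Delta$ tends to zero along $\Omega\setminus Z$ at the points of $R$. Lemma 3.1 gives $\omega$ and an open set $W$, with $R\subseteq W\subseteq\mathbb R^n\setminus Z'$, such that $u\le\Delta\,\omega(\Delta)$ on $\Omega\cap W$.

The function $b(x):=\int_0^{2\Delta(x)}\omega$ is $C^1$ on $\mathbb R^n$, vanishes together with its gradient on $Z$, and is at least $\Delta\,\omega(\Delta)$. Apply (C) to $u-b$ on $W$, and take $c:=\theta(u-b)$. □

**Theorem 3.1.** *A closed set $\Omega$ has a Guignard description if and only if it has a chain such that, on each stratum, the cones $N(x)$ are generated by finitely many uniform normal fields.*

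*Proof.* Given such a chain, apply Lemma 3.2 to each field on each nonempty stratum. The resulting functions, together with $\delta_\Omega$, describe $\Omega$. At every $x\in\Omega$, the gradients of the active ones generate $N(x)$.

Conversely, let $g$ be a Guignard description. List the subsets $A_0,A_1,\dots$ of $\{1,\dots,p\}$ in order of nondecreasing cardinality, and let

$$Z_l:=\{x\in\Omega\mid A(x)=A_i\text{ for some }i\ge l\}.$$

Active sets can only grow in the limit, so each $Z_l$ is closed. On $R_l$ we have $A(x)=A_l$, so the fields $\nabla g_j$, $j\in A_l$, generate $N(x)$. They satisfy (3) because

$$\langle\nabla g_j(r),y-r\rangle=g_j(y)-g_j(r)+o(\|y-r\|),$$

with $g_j(y)\le0=g_j(r)$. □

For definable sets, the uniformity in (3) is automatic on a suitable chain.

**Lemma 3.3.** *Let $\Omega$ be definable, let $Z\subseteq\Omega$ be closed and definable, and let $a_1,\dots,a_q\colon Z\to\mathbb R^n$ be definable with $a_i(x)\in N(x)$. Then $Z$ has a chain on whose strata each $a_i$ is a uniform normal field. If $\Omega$ is regular, we may also require that the graph of $T$ over each stratum $R$ be closed in $R\times\mathbb R^n$.*

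*Proof.* By induction on $\dim Z$, it suffices to obtain these properties off a closed definable subset of smaller dimension. By (D2), we may discard such a subset so that the $a_i$ are continuous on the remainder $S$. Note that $S$ is locally compact and open in $Z$.

For $j,k\ge1$, let $S_{jk}$ be the set of $r\in S$ such that $\langle a_i(r),y-r\rangle\le\|y-r\|/j$ for all $i$ and all $y\in\Omega$ with $\|y-r\|<1/k$. These sets are closed in $S$. For fixed $j$ they cover $S$, since $a_i(r)\in N(r)$. By Baire's theorem, $\bigcap_j\bigcup_k\operatorname{int}_SS_{jk}$ is dense in $S$, and at its points (3) holds for every $\varepsilon$. The points where this fails thus form a definable set with empty interior, and (D3) lets us discard its closure.

Suppose that $\Omega$ is regular. The functions $x\mapsto\operatorname{dist}(z,T(x))$, $z\in\mathbb Q^n$, are upper semicontinuous, so they are simultaneously continuous at a dense set of points of $S$. At these points the restriction of $T$ to $S$ is outer semicontinuous. The set where it is not is definable, and (D3) applies again. □

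**Theorem 3.2.** *A closed definable set has a Guignard description if and only if all the cones $N(x)$ are polyhedral. It has a description satisfying Abadie's condition $T(x)=\mathcal K(x,x)^\circ$ at every point if and only if all the cones $T(x)$ are polyhedral.*

*Proof.* Both conditions are necessary, because $\mathcal K(x,x)$ is polyhedral.

Suppose that every $N(x)$ is polyhedral, and put $E(x):=N(x)\cap-N(x)$. The cone $N(x)$ is generated by the projections of the signed coordinate vectors onto $E(x)$, together with the unit vectors on the extreme rays of $N(x)\cap E(x)^\perp$. By (D1), the number of these rays is bounded. Listing their unit vectors lexicographically and padding with zeros, we obtain finitely many definable fields that generate $N$. Lemma 3.3 and Theorem 3.1 give a Guignard description.

If every $T(x)$ is polyhedral, then so is every $N(x)$, and this description satisfies $\mathcal K(x,x)^\circ=T(x)^{\circ\circ}=T(x)$. □

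In particular, every closed semialgebraic subset of the plane has a description under which all local minimizers of all $C^1$ objectives are KKT points.

**Remark 1.** The class $C^1$ cannot be replaced by $C^2$. For the curve $x_2=|x_1|^{3/2}$, a $C^2$ Guignard description would provide a $C^2$ function that is nonpositive on the curve, with value $0$ and gradient $(0,1)$ at the origin. This would force $|x_1|^{3/2}=O(x_1^2)$.

## 4 Sets that admit lower-level cone continuity

We begin with the obstructions, which hold for every closed set.

**Theorem 4.1.** *If $\Omega$ has an exact description, then $\Omega$ is regular and its rim is closed. If this description is also a Guignard description, then $\Omega$ is a $C^1$ manifold around each point off the rim.*

*Proof.* By (2), $N=\mathcal K^\infty$ has closed graph, so $\Omega$ is regular. Let $T(\bar x)$ be a subspace, and put $s:=-\sum_{j\in A(\bar x)}g_j$. This function is nonnegative on $\Omega$. We claim that it vanishes on $\Omega$ near $\bar x$.

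Otherwise there are points $y\in\Omega$, arbitrarily close to $\bar x$, with $s(y)>0$. For such a point with $\|y-\bar x\|<1/2$, let $z$ maximize

$$s(x)-\frac{s(y)}2\left(\frac{\|x-\bar x\|}{\|y-\bar x\|}\right)^{2m}\quad\text{over }x\in\Omega,\ \|x-\bar x\|\le1.$$

The maximum is positive, so $z\ne\bar x$. For $m$ large we also have $\|z-\bar x\|\le2\|y-\bar x\|<1$. Hence $\nabla s(z)-\lambda(z-\bar x)\in N(z)$ for some $\lambda>0$. Since $-\nabla s(z)\in\mathcal K(z,\bar x)$, we get

$$-\frac{z-\bar x}{\|z-\bar x\|}\in\mathcal K^\infty(z)+\mathcal K(z,\bar x).$$

Let $y\to\bar x$. By (2), some unit vector $d\in T(\bar x)$ satisfies $-d\in N(\bar x)=T(\bar x)^\perp$. This is impossible, and the claim follows.

Thus, for $x\in\Omega$ near $\bar x$, we have $A(x)=A(\bar x)$, and the active constraints vanish identically on $\Omega$ near $x$. So $\mathcal K(x,\bar x)\subseteq N(x)\cap-N(x)$. Taking limits and using regularity gives $N(x)=\mathcal K^\infty(x)\subseteq N(x)\cap-N(x)$. Hence $T(x)=N(x)^\circ$ is a subspace for all such $x$, and the rim is closed.

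Assume now that Guignard's condition holds too. Choose active constraints whose gradients at $\bar x$ form a basis of $N(\bar x)$. Near $\bar x$, their common zero set is a manifold $M\supseteq\Omega$ of dimension $\dim T(\bar x)$. By inner semicontinuity, the subspace $T(x)$ is the whole tangent space of $M$ for $x\in\Omega$ near $\bar x$. In a chart of $M$, the set $\Omega$ therefore has no nonzero regular normal near $\bar x$. A nearby point outside $\Omega$ would produce one at its nearest point in $\Omega$. So $\Omega=M$ near $\bar x$. □

For the converses, we work with a strengthened polar form of cone continuity. Without the rate $\Lambda$ and the restriction to $\Omega$, it is the inner semicontinuity of the linearized cone considered in [6].

**Definition 4.1.** A finite family of $C^1$ functions $g_j$, nonpositive on $\Omega$, is *expanding* at $\bar x\in\Omega$ if the following holds. For all $\bar d\in T(\bar x)$, $\varepsilon>0$ and $\Lambda\ge0$, every $x\in\Omega$ close enough to $\bar x$ admits $e\in T(x)$ with $\|e-\bar d\|\le\varepsilon$ and

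$$\langle\nabla g_j(x),e\rangle\le\Lambda g_j(x)\quad\text{whenever }g_j(\bar x)=0.\tag{4}$$

We record three elementary facts.

**(E1)** If a description has this property at $\bar x$ for $\Lambda=0$, then $\mathcal K^\infty(\bar x)\subseteq N(\bar x)$. Indeed, (4) gives $\langle w,\bar d\rangle\le\varepsilon\|w\|$ for all $w\in\mathcal K(x,\bar x)$.

**(E2)** The property is preserved by adding functions that vanish on $\Omega$, since $e\in T(x)$. It is also preserved by adding functions that are nonpositive on $\Omega$ and negative at $\bar x$.

**(E3)** The property is preserved by multiplying the family by a $C^1$ function $\theta\ge0$ with $\theta(\bar x)>0$. Indeed, (4) with a rate $\Lambda'$ gives
$$\langle\nabla(\theta g_j),e\rangle\le\big(\Lambda'+\langle\nabla\theta,e\rangle/\theta\big)\theta g_j,$$
and the factor in parentheses exceeds $\Lambda$ near $\bar x$ when $\Lambda'$ is large.

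The next lemma is the main step. It extends an expanding family across one more stratum.

**Lemma 4.1.** *Let $\Omega$ be regular, let $Z'\subseteq Z\subseteq\Omega$ be closed, and put $R:=Z\setminus Z'$. Assume that:*

*(i) the graph of $T$ over $R$ is closed in $R\times\mathbb R^n$;*

*(ii) $c_1,\dots,c_q\in C^1(\mathbb R^n)$ are nonpositive on $\Omega$ and vanish on $Z$, and at each $x\in R$ some $\nabla c_i(x)$ is not orthogonal to $T(x)$;*

*(iii) the family $(g_j)$ is expanding at every point of $\Omega\setminus Z$.*

*Put $\zeta:=\delta_Z-\sum_ic_i$. There are $\varphi,\psi\in C^1(\mathbb R)$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, such that the family of all the functions*

$$\psi(\zeta)\,g_j\qquad\text{and}\qquad c_i-\varphi(\zeta)\tag{5}$$

*is expanding at every point of $\Omega\setminus Z'$.*

*Proof.* On $\Omega$, the function $\zeta$ is nonnegative, has zero set $Z$, and satisfies $|c_i|\le\zeta$. By (E2) and (E3), the family (5) is expanding on $\Omega\setminus Z$ for every choice of $\varphi$ and $\psi$. It remains to treat the points of $R$, which we may assume nonempty.

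*Step 1: choice of $\varphi$.* For $x\in\Omega$, let $D(x)$ be the set of pairs $(r,d)$ such that $r$ is a nearest point of $Z$ to $x$, $d\in T(r)$, and $\|d\|\le1$. Define

$$\sigma(x):=\sup_{(r,d)\in D(x)}\Big(\operatorname{dist}(d,T(x))+\max_i\|\nabla c_i(x)-\nabla c_i(r)\|\Big).$$

Let $x^k\to\bar x\in R$ in $\Omega$, and let $(r^k,d^k)\in D(x^k)$. Then $r^k\to\bar x$, and eventually $r^k\in R$. By (i), every limit point of $(d^k)$ lies in $T(\bar x)$. Inner semicontinuity then gives $\operatorname{dist}(d^k,T(x^k))\to0$. So $\sigma$ tends to zero at the points of $R$.

Lemma 3.1 provides $\omega$ and an open set $W\supseteq R$ with

$$\sigma\le\omega(\zeta)\quad\text{on }(\Omega\cap W)\setminus Z.\tag{6}$$

Put $\varphi(t):=\int_0^{t_+}\sqrt\omega$. For $t\ge0$ we have $\varphi'(t)=\sqrt{\omega(t)}$ and $\varphi(t)\le t\sqrt{\omega(t)}$.

*Step 2: a uniform bound away from $Z$.* Shrink $W$ so that $\zeta<\tau$ and $\operatorname{dist}(\cdot,Z)<\operatorname{dist}(\cdot,Z')$ on $W$. This is possible because both inequalities hold on $R$. The set

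$$F:=\{x\in\Omega\setminus Z'\mid\operatorname{dist}(x,Z)\le\operatorname{dist}(x,\mathbb R^n\setminus W)\}$$

is a neighborhood of $R$ in $\Omega$, is contained in $W$, and is closed in $\Omega\setminus Z'$. For $t>0$, let

$$P_t:=\{(x,r,d)\mid x\in F,\ \zeta(x)\ge t,\ (r,d)\in D(x)\}.$$

This set is compact. Indeed, $x$ ranges over a closed subset of $\{\tau\ge t\}$, all its nearest points in $Z$ lie in $R$, and (i) applies.

We claim that there is a constant $\Gamma\ge0$, depending on $t$, such that each $(x,r,d)\in P_t$ admits $e\in T(x)$ with

$$\|e-d\|\le3\omega(\zeta(x)),\qquad\langle\nabla g_j(x),e\rangle\le-\Gamma g_j(x)\quad\text{for all }j.\tag{7}$$

Fix $(x_0,r_0,d_0)\in P_t$ and put $\varepsilon_0:=\omega(\zeta(x_0))>0$. By (6), there is $d'\in T(x_0)$ with $\|d'-d_0\|\le\varepsilon_0$. Apply (iii) at $x_0$ with the direction $d'$, the tolerance $\varepsilon_0$ and the rate $0$. Every $x\in\Omega$ near $x_0$ then admits $e\in T(x)$ with $\|e-d_0\|\le2\varepsilon_0$ and $\langle\nabla g_j(x),e\rangle\le0$ whenever $g_j(x_0)=0$. For the other indices, $-g_j$ is bounded away from zero near $x_0$. So (7) holds with a single constant for all triples near $(x_0,r_0,d_0)$. A finite subcover proves the claim.

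Let $\Gamma(t)$ be one plus the infimum of the admissible constants. Then $\Gamma(t)$ is admissible, is at least $1$, and is nonincreasing in $t$.

*Step 3: choice of $\psi$.* Put $\beta(t):=\Gamma(t)/t$. Let $\psi_0(t):=\exp\int_1^t\beta$ for $t>0$, and $\psi_0(t):=0$ for $t\le0$. Since $\psi_0(t)\le t$ on $(0,1]$, this function is continuous. Define $\psi(t):=\int_0^t\psi_0$.

As $\beta$ is nonincreasing, $\psi_0(s)\le\psi_0(t)\exp(-\beta(t)(t-s))$ for $0<s<t$. Integration gives

$$\psi'(t)\ge\beta(t)\psi(t)\qquad(t>0).\tag{8}$$

*Step 4: verification at $\bar x\in R$.* By density and scaling, it suffices to consider $\bar d$ in the relative interior of $T(\bar x)$ with $\|\bar d\|\le1$. Each $\nabla c_i(\bar x)$ lies in $N(\bar x)$. By (ii), one of them has a negative product with $\bar d$. Hence

$$2\gamma:=\langle\nabla\zeta(\bar x),\bar d\rangle>0.$$

Fix $\Lambda\ge0$ and let $x\to\bar x$ in $\Omega$. Let $r$ be a nearest point of $Z$ to $x$, and let $d$ be the projection of $\bar d$ onto $T(r)$. Then $(r,d)\in D(x)$, $d\to\bar d$, and eventually $x\in F$.

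If $x\in Z$, take $e:=d$. All the functions (5) vanish at $x$, and their gradients are $0$ or $\nabla c_i(x)\in N(x)$. So (4) holds.

If $x\notin Z$, put $t:=\zeta(x)>0$ and take $e$ from (7), with $\Gamma=\Gamma(t)$. Then $t\to0$ and $e\to\bar d$, so eventually $\langle\nabla\zeta(x),e\rangle\ge\gamma$. From (7), (8) and $g_j(x)\le0$, we obtain

$$\begin{aligned}\langle\nabla(\psi(\zeta)g_j)(x),e\rangle&=\psi(t)\langle\nabla g_j(x),e\rangle+\psi'(t)g_j(x)\langle\nabla\zeta(x),e\rangle\\&\le\Gamma(t)\Big(\frac\gamma t-1\Big)\psi(t)g_j(x).\end{aligned}$$

For small $t$, this is at most $\Lambda\psi(t)g_j(x)$.

For the new functions, we have $\langle\nabla c_i(r),d\rangle\le0$. Together with (6) and (7), this gives $\langle\nabla c_i(x),e\rangle\le C\omega(t)$, with $C$ independent of $x$ near $\bar x$. Therefore

$$\langle\nabla(c_i-\varphi(\zeta))(x),e\rangle\le C\omega(t)-\gamma\sqrt{\omega(t)}.$$

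On the other hand, $|c_i(x)|\le t\le\omega(t)$, so

$$\Lambda\big(c_i(x)-\varphi(t)\big)\ge-\Lambda\big(\omega(t)+t\sqrt{\omega(t)}\big).$$

As $t\to0$, the term $\gamma\sqrt{\omega(t)}$ dominates all the others. Hence (4) holds for these functions as well. □

**Proposition 4.1.** *Let $\Omega$ be regular with closed rim. Suppose that the rim has a chain with the following properties on each stratum: the graph of $T$ is relatively closed, and finitely many uniform normal fields are given, which at no point $x$ are all orthogonal to $T(x)$. Then there is a finite family $g_0,g_1,\dots,g_p$, expanding at every point of $\Omega$, such that:*

*(a) the zero set of $g_0$ in $\Omega$ is the rim;*

*(b) at each point of the rim, each given field is a positive multiple of the gradient of a member that vanishes there.*

*Proof.* We may assume that no stratum is empty. Start with the single function $g_0\equiv-1$. It is expanding everywhere, because $T$ is inner semicontinuous.

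For $l=0,\dots,m-1$, apply Lemma 4.1 with $Z=Z_l$ and $Z'=Z_{l+1}$, taking as $c_i$ the functions that Lemma 3.2 produces from the fields on $R_l$. The final family is expanding on all of $\Omega$.

At stage $l$, the existing functions are multiplied by a factor whose zero set in $\Omega$ is $Z_l$. This gives (a). The functions added at stage $l$ vanish on $R_l$ and have the gradients $\nabla c_i$ there. All later factors are positive on $R_l$, which gives (b). □

We can now characterize the sets on which the lower-level assumptions of [3] can be met.

**Theorem 4.2.** *A closed set $\Omega$ has a Guignard description satisfying Lower-CCP if and only if:*

*(i) $\Omega$ satisfies the stratification condition of Theorem 3.1;*

*(ii) $\Omega$ is regular;*

*(iii) $\Omega$ is a $C^1$ manifold around each point off the rim.*

*If $\Omega$ is definable, (i) may be replaced by the polyhedrality of all its tangent cones.*

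*Proof.* Such a description is exact, so necessity follows from Theorems 3.1 and 4.1.

Assume (i)–(iii). By (iii), $M:=\Omega\setminus\operatorname{rim}\Omega$ is open in $\Omega$, so the rim is closed. Intersect the chain in (i) with the rim. On each stratum, $T(x)=N(x)^\circ$ is the polar of finitely many continuous fields, so its graph is relatively closed. These fields are not all orthogonal to $T(x)$, for otherwise $N(x)$ and $T(x)$ would be subspaces. Proposition 4.1 gives an expanding family whose active gradients generate $N(x)$ at each point of the rim.

On $M$, the projections of the signed coordinate vectors onto $N(x)$ are uniform normal fields, because $\Omega$ is locally a $C^1$ manifold. Apply Lemma 3.2 with $Z=\Omega$ and $Z'=\operatorname{rim}\Omega$. It gives functions that vanish on $\Omega$ and whose gradients generate $N(x)$ on $M$.

Add these functions and $\delta_\Omega$ to the family. The result is a Guignard description. By (E2) and (E1), it satisfies $\mathcal K^\infty(x)\subseteq N(x)=\mathcal K(x,x)$ everywhere, which is Lower-CCP.

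The last assertion follows from Theorems 3.1 and 3.2, since $T(x)$ and $N(x)$ are mutually polar under (ii). □

By Proposition 2.1, the algorithm needs only exactness, which does not require lower-level multipliers to exist at the limit. For this property, both polyhedrality and the manifold condition can be dropped.

**Theorem 4.3.** *A closed definable set $\Omega\subseteq\mathbb R^n$ has an exact description if and only if it is regular and its rim is closed. In that case, for each finite $\nu\ge1$, it has an exact description of class $C^\nu$ consisting of one inequality and $n+1$ equalities. If $\Omega$ is semialgebraic, one may take $\nu=\infty$.*

*Proof.* Necessity is part of Theorem 4.1. Assume that $\Omega$ is regular with closed rim.

*Step 1: the equalities.* Partition $\Omega$ into finitely many definable $C^{\nu+1}$ manifolds, and let $M$ be the union of their interiors in $\Omega$. The set $M$ is definable, open in $\Omega$, and disjoint from the rim. It is dense in $\Omega$, by (D3) applied to the intersections of $\Omega$ with open balls.

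The nearest point projection $\pi$ onto $\Omega$ is single valued and $C^\nu$ on an open set $W_0$ with $W_0\cap\Omega=M$. Its derivative at $x\in M$ is the orthogonal projector onto $T(x)$. Applying (C) to $x-\pi(x)$, we get a $C^\nu$ map $h\colon\mathbb R^n\to\mathbb R^n$ that vanishes on $\Omega$ and whose gradients span $N(x)$ for $x\in M$. Our equalities are $h=0$ and $\delta_\Omega=0$.

*Step 2: the inequality.* At a point of the rim, $N(x)$ is not a subspace. By (D1), there is a definable selection $a(x)\in N(x)$ on the rim that is never orthogonal to $T(x)$. Lemma 3.3 and Proposition 4.1 give a function $g_0$, and we put $s:=-g_0$.

We now smooth $s$. On $W:=\{s>0\}$, Whitney's approximation theorem [18] gives $\ell\in C^\infty(W)$ with

$$|\ell-\log s|\le1,\qquad\|\nabla\ell-\nabla\log s\|\le1.$$

The function $s_1:=\exp\ell$, extended by zero, is continuous. Let $\chi_k\in C^\infty(\mathbb R)$ vanish on $(-\infty,1/k]$ and have positive derivative on $(1/k,\infty)$. Each $\chi_k(s_1)$ is $C^\infty$ on $\mathbb R^n$. So is $b:=\sum_k\eta_k\chi_k(s_1)$, if the $\eta_k>0$ decrease fast enough.

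The function $b$ is nonnegative, and its zero set in $\Omega$ is the rim. Its gradient is a positive multiple of $\nabla\ell$ on $W$ and vanishes elsewhere. Our inequality is $-b\le0$.

*Step 3: $\mathcal K^\infty\subseteq N$.* Let $\bar x$ lie in the rim, and let $\bar d\in T(\bar x)$ and $\varepsilon>0$. Use (4) for $g_0$, with $\Lambda:=\|\bar d\|+\varepsilon$. If $s(x)>0$, the resulting vector $e\in T(x)$ satisfies

$$\langle\nabla\ell(x),e\rangle\ge\langle\nabla\log s(x),e\rangle-\|e\|\ge\Lambda-\|e\|\ge0.$$

So $\langle-\nabla b(x),e\rangle\le0$ for all $x\in\Omega$ near $\bar x$. The gradients of the equalities are orthogonal to $e$, and (E1) gives the inclusion. If $\bar x$ is off the rim, only the equalities are active, and the inclusion follows from regularity.

*Step 4: $N\subseteq\mathcal K^\infty$ off the rim.* This holds on $M$ by Step 1. Apply Lemma 3.3 to $Z_0:=\Omega\setminus M$ and to the projections of the signed coordinate vectors onto $N(x)\cap-N(x)$. We argue by induction along the resulting chain. Assume the inclusion at all points that lie neither in $Z_l$ nor in the rim. Let $\bar x\in R_l$ be off the rim, and let $w\in N(\bar x)$.

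A nonnegative combination of functions from Lemma 3.2 gives $c\in C^1(\mathbb R^n)$ with $c\le0$ on $\Omega$, $c=0$ on $Z_l$, and $\nabla c(\bar x)=w$. Since $w\perp T(\bar x)$, we have $c(x)=o(\|x-\bar x\|)$ on $\Omega$. Fix $\kappa>0$. Choose a closed ball $B$ around $\bar x$, of radius $\eta\le\kappa$ and disjoint from the rim, such that

$$\|\nabla c-w\|\le\kappa\ \text{ on }B,\qquad c\ge-\kappa\eta/4\ \text{ on }\Omega\cap B.$$

Pick $y\in M$ with $\|y-\bar x\|\le\eta/2$, and let $z$ minimize $c(x)+\kappa\|x-y\|$ over $\Omega\cap B$. The minimum is nonpositive, while the function is positive on $\Omega\cap\partial B$. So $z$ is interior to $B$. Moreover, either $z=y$ or $c(z)<0$, and in both cases $z\notin Z_l$.

Optimality gives $\langle\nabla c(z),d\rangle\ge-\kappa\|d\|$ for all $d$ in the subspace $T(z)$. Thus $w$ is within $2\kappa$ of $N(z)$, which is contained in $\mathcal K^\infty(z)$ by the induction hypothesis. Letting $\kappa\to0$ and using (2), we obtain $w\in\mathcal K^\infty(\bar x)$.

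*Step 5: $N\subseteq\mathcal K^\infty$ on the rim.* We use a barrier argument, as in [4]. Let $\bar x$ lie in the rim and let $w\in N(\bar x)$. Take $f\in C^1(\mathbb R^n)$ with $-\nabla f(\bar x)=w$ whose unique minimizer on $\Omega$ is $\bar x$. Let $x^k$ minimize $f+1/(kb)$ over the points $x\in\Omega$ with $b(x)>0$ and $\|x-\bar x\|\le1$.

Since $b>0$ on the dense set $M$, we have $\limsup f(x^k)\le f(\bar x)$. Hence $x^k\to\bar x$. For large $k$, optimality and Step 4 give

$$-\nabla f(x^k)\in N(x^k)+\frac{-\nabla b(x^k)}{k\,b(x^k)^2}\subseteq\mathcal K^\infty(x^k)+\mathcal K(x^k,\bar x).$$

By (2), $w\in\mathcal K^\infty(\bar x)$. □

## 5 Illustrations and consequences for the algorithm

### 5.1 The three classes are distinct

The complementarity set $\{x\in\mathbb R^2_+\mid x_1x_2=0\}$ has a Guignard description. It is not regular, so it has no exact one.

Every closed convex definable set has an exact description, because it is regular and its relative boundary is closed. The Lorentz cone in $\mathbb R^3$ is such a set. It has no Guignard description, since its normal cone at the vertex is not polyhedral.

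The union of the parabolas $x_2=\pm x_1^2$ is regular [14, Example 3.7] and has empty rim. It therefore has a Guignard description and an exact description. No single description has both properties, because the set is not a manifold at the origin.

### 5.2 Lower-level constraints versus full penalization

The next two examples compare the two strategies in a way that does not depend on how the constraints are written.

**Example 1** (a set that should be kept at the lower level). Let

$$\Omega:=\{x\in\mathbb R^2\mid x_1\ge0,\ |x_2|=x_1^2\}.$$

This set is regular, its tangent cones are polyhedral, and it is a manifold away from its rim $\{0\}$. By Theorem 4.2, it has a Guignard description satisfying Lower-CCP. With this description at the lower level, both conclusions of Proposition 2.1 hold.

Now let $H=0$, $G\le0$ be *any* $C^1$ system with solution set $\Omega$, and penalize all of it. Take $f(x):=-x_1$, for which the origin is not stationary on $\Omega$. With zero safeguarded multipliers,

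$$L_\rho=f+\rho\Phi,\qquad\Phi:=\tfrac12(\|H\|^2+\|G_+\|^2).$$

For $0<t<1/2$, let $z$ maximize $\Phi(x)-\frac12\Phi(t,0)(x_1/t)^m$ over the region $0\le x_1\le1$, $|x_2|\le x_1^2$. The maximum is positive, so $z\notin\Omega$. For $m$ large we also have $z_1\le2t$. Thus $z$ is interior to the region, and $\nabla\Phi(z)=(\lambda,0)$ with $\lambda>0$.

Consequently $\nabla L_{1/\lambda}(z)=0$. As $t\to0$, we have $z\to0$ and $\lambda\to0$, because $\nabla\Phi(0)=0$. So the fully penalized method has an admissible run, with exactly stationary iterates, that converges to a nonstationary point. No rewriting of the constraints prevents this.

**Example 2** (a set that should be penalized). Let

$$\Omega:=\{x\in\mathbb R^2\mid|x_2|\le x_1^2\}.$$

Penalize $G_1:=x_2-x_1^2$ and $G_2:=-x_2-x_1^2$. These constraints are never violated together, so $\min\{u_1^k,u_2^k\}$ is bounded by the safeguard. Along a convergent primal subsequence, the second coordinate of the stationarity test bounds $u_1^k-u_2^k$. Both multipliers are therefore bounded. Since $\rho_k\to\infty$, the limit is feasible and is a KKT point, for every objective.

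This set is regular and has polyhedral tangent cones. However, its rim is its boundary with the origin removed, which is not closed. By Theorem 4.1 and Proposition 2.1, *every* lower-level description of $\Omega$ fails for some objective. Either a local minimizer cannot be approached by points passing the test, or such points converge to a nonstationary point.

For the description $g=(G_1,G_2)$ the failure is explicit. With $f(x):=x_1$, the points $x^k=(1/k,0)$ and the multipliers $\mu_1^k=\mu_2^k=k/4$ pass (1) with tolerances tending to zero. Their limit, the origin, is not stationary.

**Remark 2.** The obstruction at the rim comes from the approximate complementarity in (1). Suppose that the subproblem solver returns $\mu_j^k=0$ whenever $g_j(x^k)<0$. Then $\sum_j\mu_j^k\nabla g_j(x^k)\in N(x^k)$, and conclusion (b) of Proposition 2.1 holds for every description of a regular set.

## 6 Conclusions

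For closed definable sets, we have determined which failures of the lower-level assumptions can be repaired by rewriting the constraints. The only obstruction to Guignard's condition is a nonpolyhedral normal cone. The only obstructions to an exact stopping test are a lack of Clarke regularity and a rim that is not closed. Having both properties at once requires, in addition, that the set be a manifold off its rim. The examples confirm that lower-level constraints can offer a guarantee that no fully penalized formulation has, and they show that the reverse also occurs.

Three questions remain. We do not know whether Theorem 4.3 holds without definability. We have not characterized the sets that admit the classical CCP, which by Example 1 form a strictly smaller class than those of Theorem 4.2. Finally, our constraints are built from very flat functions, and it would be useful to know when polynomial or otherwise computable descriptions exist.
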